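# Achieving Transparency Report Privacy with Short Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithmic transparency report (ATR) publishes a decision rule so that people can read it. Chen, Golubchik and Pal protect data subjects by perturbing the published rule within a fidelity tolerance. Their optimization chooses one number per possible record, and nothing keeps the result readable. We ask *how long a private report must be* when each of many private attributes needs protection.

We show that it suffices to add a checklist of yes/no items to the rule's own decision regions, and we determine the cost, including its leading constant. If unrestricted reports can hold the adversary's confidence to $\beta$, then the worst-case optimum with $T$ items is
$$\beta+(1+o(1))\sqrt{\beta(1-\beta)\,\ln T/T}$$
for every fixed tolerance in $(0,1/2)$. The number of attributes and their dependence are unrestricted. Decision trees of depth $T$, and averages of such trees, do no better.

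For independent attributes, short reports can meet the privacy threshold exactly. Above an explicit depth threshold, a rule of depth $h$ has a private report of depth $T$ at an extra distortion of $O(\sqrt{h/T})$, and this order is tight. We also determine the best distortion at these depths, for every such rule, up to an absolute constant.

## 1 Introduction

Automated rules decide who receives a loan or a job interview, and regulators increasingly ask for these rules to be disclosed. Chen, Golubchik and Pal [1] observed that disclosure can harm the people it is meant to serve: anyone who knows the rule and sees a person's decision can reason back to that person's private attributes. Their remedy is to announce a nearby rule, chosen to minimize the adversary's maximum confidence.

The reports that motivate [1] are interpretable models, such as small decision trees. The optimization, however, assigns a separate probability to every record, and the number of records is exponential in the number of attributes. A rule that fits on one line may thus become a table that nobody can read. *To our knowledge, it has not been asked whether privacy requires this loss of readability.*

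**Goal** - We seek the trade-off between the privacy, the fidelity and the *length* of an ATR.

**Research Contributions** - Our results are as follows.

- We give a scheme that adds at most $T$ checklist items to any rule, respects the fidelity tolerance, and comes within $\frac12\sqrt{\ln(64T)/T}$ of the optimal confidence. For fixed $T$, it runs in time linear in the population table. (See Theorem 1.)
- We determine the asymptotically exact worst-case price of short reports at every confidence level. The lower bound holds for a rule that asks one question, even against trees with exponentially many leaves. (See Theorem 2.)
- We show that, for correlated attributes, a short report may be unable to reach the optimal confidence at any useful fidelity. (See Proposition 1.)
- For independent attributes, we construct short reports that meet the privacy threshold exactly, and characterize their best fidelity up to a constant factor. The main tool is a converse to the O'Donnell–Servedio inequality for decision trees. (See Theorem 3 and Proposition 2.)

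## 2 Applicability of the Proposed Schemes

We consider binary decisions and attributes with finite ranges. As in [1], people with the same public attributes form a quasi-identifier (QID) group, and each group is treated separately. All lengths below are per group.

We keep the privacy measure of [1], in which the adversary applies Bayes' rule to the *announced* rule. An adversary who tries to undo the perturbation, as in minimality attacks [2], lies outside this measure and outside our guarantees.

A private report may mention attributes that the true rule ignores. Our lower bounds show that this can be unavoidable, so a report should state that it has been perturbed, and by how much.

## 3 Demonstrating the Cost of a Short ATR

An applicant has a private category $Y$, uniform on $\{1,\dots,15\}$, and private test results $Z_1,\dots,Z_{15}$, which are fair signs. All are independent. The bank approves exactly when $Z_Y=+1$, so its rule $d$ asks two questions. Suppose the report must make each single attribute independent of the decision.

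A report within distance $\epsilon$ of $d$ has the form $g=(1-\epsilon)d+\epsilon r$ with $0\le r\le1$. With $S=\sum_jZ_j$, privacy requires
$$0=\mathbb E[gS]=\tfrac12(1-\epsilon)+\epsilon\,\mathbb E[rS].$$
If we only relabel the leaves of the bank's tree, then $\mathbb E[rS]=\mathbb E[rZ_Y]\ge-\frac12$. This forces $\epsilon\ge\frac12$, which is no better than announcing a coin toss.

Longer reports help. Split the tests into blocks of size $m$, and let $r$ indicate that the block containing test $Y$ has a negative sum. By symmetry, the report is private when $\epsilon=1/(1+\mathbb E|Z_1+\dots+Z_m|)$.

| Block size $m$ | 1 | 3 | 5 | 15 |
|---|---|---|---|---|
| Questions asked | 2 | 4 | 6 | 16 |
| Distortion $\epsilon$ | 0.500 | 0.400 | 0.348 | 0.241 |

The last column is optimal among all reports, since $\mathbb E[rS]\ge-\frac12\mathbb E|S|$. The report that attains it depends on every attribute.

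## 4 Problem Setup

### 4.1 Decision Rules and Fidelity

Fix a QID group. The private record $X=(X_1,\dots,X_K)$ has law $P$, and $\mathbb E$ denotes expectation under $P$. Each attribute value has positive probability, and $n$ is the number of records of positive probability. The true rule $d(x)\in[0,1]$ is the probability of a positive decision. A *report* is another function $g(x)\in[0,1]$, and its *distortion* is $\|g-d\|_\infty$.

**Definition 1.** (*Faithful Report*) Given a tolerance $\epsilon>0$, put $l=\max\{0,d-\epsilon\}$ and $u=\min\{1,d+\epsilon\}$. A report is *faithful* if $l\le g\le u$.

This is $\delta$-fidelity in [1], with $\delta=1-\epsilon$.

### 4.2 Adversarial Settings

Write $g^{(1)}=g$ and $g^{(0)}=1-g$. An adversary who sees the decision $a$ forms the posterior $Q^g_a(x)=P(x)g^{(a)}(x)/\mathbb Eg^{(a)}$.

**Definition 2.** (*Maximum Confidence*) $\operatorname{Conf}(g)=\max_{a,j,v}Q^g_a(X_j=v)$, where outcomes with $\mathbb Eg^{(a)}=0$ are omitted.

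For $K=1$ this is the definition of [1]. Any function of the record, including the whole record, can be protected by listing it as another attribute. The requirement $\operatorname{Conf}(g)\le\beta$ is the affine system
$$\mathbb E\big[g^{(a)}\,(\mathbf 1\{X_j=v\}-\beta)\big]\le0\qquad\text{for all }a,j,v.\tag{1}$$

Let $\beta^*$ be the least confidence of a faithful report. The prior is an average of the posteriors, so
$$\beta^*\ge\beta_{\min}:=\max_{j,v}P(X_j=v).$$
If $\epsilon\ge\frac12$, the constant report $\frac12$ attains $\beta_{\min}$. We therefore assume $\epsilon<\frac12$.

### 4.3 Report Length

A *decision tree* asks for the value of one attribute at each internal node, never repeats an attribute along a path, and has a number at each leaf. Its *depth* is the largest number of questions on a path.

**Definition 3.** (*Checklist Report*) An *item* is a statement "$x_j=v$" or "$x_j\ne v$". Given a list of items, possibly with repetitions, let $N(x)$ count those that $x$ satisfies. A *checklist report* is a report that depends only on $d(x)$ and $N(x)$.

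A checklist report with $T$ items is published as a table, with one row per decision region and at most $T+1$ columns. If $d$ is a tree of depth $h$, the report is also a tree of depth at most $h+T$. Let $\beta^*_T$ be the least confidence of a faithful checklist report with at most $T$ items.

## 5 Privacy–Length Trade-off

### 5.1 Solution Properties

We use two constructions. The first fixes the announced approval rate $\mu\in[\mathbb El,\mathbb Eu]$ and repeatedly corrects the adversary's best inference. Below, $\operatorname{clip}$ moves a value to the nearest point of $[l(x),u(x)]$.

**Procedure** Reweight$(\mu,\eta)$. Set $N_0=0$. For $t=0,\dots,T-1$:

1. Set $g_t=\operatorname{clip}(c_t\,u\,e^{-\eta N_t})$, where $c_t\ge0$ is chosen so that $\mathbb Eg_t=\mu$.
2. Find a triple $(a_t,j,v)$ attaining $\operatorname{Conf}(g_t)$.
3. Let $I_t=\mathbf 1\{x_j=v\}$ if $a_t=1$, and $I_t=\mathbf 1\{x_j\ne v\}$ if $a_t=0$. Set $N_{t+1}=N_t+I_t$.

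The constant $c_t$ exists by continuity, and every $g_t$ is a faithful checklist report. Define
$$q_t=Q_1^{g_t}(I_t=1),\qquad \varphi_\eta(q)=q+\tfrac1\eta\ln(1-q+qe^{-\eta}).$$
Jensen's inequality and Hoeffding's lemma give $0\le\varphi_\eta\le\eta/8$. Taylor expansion gives $\varphi_\eta(q)=\frac\eta2q(1-q)+O(\eta^2)$, uniformly in $q$.

**Lemma 1.** *Let $g'$ be faithful with mean $\mu\in(0,\frac12]$, let $R\ge\ln(\mathbb Eu/\mu)$, and let $\eta>0$. For some $t<T$,*
$$\operatorname{Conf}(g_t)\le\operatorname{Conf}(g')+\kappa_t\Big(\frac R{\eta T}+\varphi_\eta(q_t)\Big),\tag{2}$$
*where $\kappa_t=1$ if $a_t=1$ and $\kappa_t=\mu/(1-\mu)$ if $a_t=0$. For $\eta=\sqrt{8R/T}$, the added term is at most $\sqrt{R/(2T)}$.*

*Proof.* See Appendix A. ∎

*Lemma Insight* - This is the multiplicative-weights argument behind hard-core and dense model theorems [3–6], adapted to the fidelity bounds. Its guarantee becomes vacuous as $\mu\to0$, that is, when one outcome is rare. The second construction covers this case.

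**Lemma 2.** *If $\mathbb El\le\epsilon/\sqrt T$, then $g=\max\{l,\epsilon\}$ is faithful, uses no items, and has $\operatorname{Conf}(g)\le\beta_{\min}+1/\sqrt T$.*

*Proof.* The report is faithful because $u\ge\epsilon$. Put $m=\mathbb E[g-\epsilon]\le\mathbb El$. For any event $A$,
$$(\epsilon+m)\,Q_1^g(A)\le\epsilon P(A)+m,\qquad(1-\epsilon-m)\,Q_0^g(A)\le(1-\epsilon)P(A).$$
Since $1-\epsilon>\epsilon$, both posteriors give $A$ probability at most $P(A)+m/\epsilon$. ∎

### 5.2 A Linear-Time Scheme

**Algorithm 1** (Checklist Privacy Scheme). Put $\zeta=1/(5T)$ and $\eta=2\sqrt{\ln(9T)/T}$.

1. Take $\max\{l,\epsilon\}$ as a candidate.
2. Put $\mu_0=\max\{\mathbb El,\epsilon/\sqrt T\}$. For every $\mu=\mu_0(1+\zeta)^i\le\min\{\mathbb Eu,\frac12\}$ with $i=0,1,\dots$, run Reweight$(\mu,\eta)$ and take all its iterates as candidates.
3. Repeat steps 1 and 2 with the two outcomes exchanged.
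4. Return the candidate of least confidence.

**Theorem 1.** *For every population, rule, tolerance and $T\ge1$, Algorithm 1 returns a faithful checklist report with at most $T$ items and confidence at most*
$$\beta^*+\frac12\sqrt{\frac{\ln(64T)}T}.$$

*Proof.* See Appendix B. ∎

*Linear Time Justification of Algorithm 1* - Since $\mathbb Eu\le\mathbb El+2\epsilon\le3\sqrt T\mu_0$, step 2 tries $O(T\log 2T)$ rates. In each iteration, $c_t$ solves a monotone piecewise linear equation with at most $2n$ breakpoints, which takes $O(n)$ operations by median search. Computing all confidences takes $O(nK)$ operations. The total is $O(nK\,T^2\log 2T)$ real arithmetic operations, where $nK$ is the size of the population table.

### 5.3 The Exact Price of a Short Report

Let $H$ denote the binary entropy function, in bits.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\epsilon\in(0,\frac12)$. As $T\to\infty$,*
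$$\sup_{(P,d):\ \beta^*=\beta}\ (\beta^*_T-\beta)=(1+o(1))\sqrt{\frac{\beta(1-\beta)\ln T}T}.$$
*The lower bound holds for deterministic rules of depth one. It remains true if the report may be any faithful convex combination of $[0,1]$-valued trees, each of depth at most $T+1$ or with at most $2^{H(\beta)T}$ leaves.*

*Proof.* See Appendix C. ∎

*Practical Implications of Theorem* - To guarantee an excess confidence of at most $\gamma$, it is necessary and sufficient to allow
$$(2+o(1))\,\beta(1-\beta)\,\gamma^{-2}\ln(1/\gamma)$$
items, as $\gamma\to0$. Taking $\beta=\frac12$ shows that the leading constant of Theorem 1 is optimal. At that level, even a tree with $2^T$ leaves cannot improve on the worst-case guarantee of $T$ checklist items.

*Theorem Insight* - An optimal report may need to raise the announced approval probability of a rare group whose members look almost like everyone else. The approval rate at which Lemma 2 stops helping is roughly $T^{-1/2}$. Recognizing a group this rare takes a log-likelihood ratio of about $\frac12\ln T$. When its attribute frequencies differ from the rest by $\gamma$, asking $T$ questions supplies $T\gamma^2/(2\beta(1-\beta))$. Equating the two quantities gives the formula.

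One might hope to remove the excess confidence by giving up a little fidelity. In general this fails.

**Proposition 1.** *For all $\epsilon,\xi\in(0,\frac12)$ and all $T$, there are a population and a rule of depth one with $\beta^*=\frac12$ at tolerance $\epsilon$, such that every report of depth at most $T$ and confidence at most $\frac12$ has distortion at least $\frac12-\xi$.*

*Proof.* See Appendix D. ∎

## 6 Exact Privacy for Independent Attributes

In this section $X_1,\dots,X_K$ are independent within the QID group, with marginals $p_j$. We fix a threshold $\beta\in[\beta_{\min},1)$ that must be met exactly. Let $\epsilon_T$ be the least distortion of a report of depth at most $T$ with confidence at most $\beta$. Let $\epsilon_\infty$ be the same quantity without a depth limit.

### 6.1 Solution Properties

The *main effects* of a real function $w$ are $\Delta_jw(v)=\mathbb E[w\mid X_j=v]-\mathbb Ew$. A function $g$ of mean $\mu$ satisfies (1) exactly when, for all $j$ and $v$,
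$$-(1-\mu)\Big(\frac\beta{p_j(v)}-1\Big)\le\Delta_jg(v)\le\mu\Big(\frac\beta{p_j(v)}-1\Big).\tag{3}$$
We therefore need to know which main effects a shallow tree with small leaf values can have.

For a family $f=(f_j)$ of mean-zero functions $f_j(X_j)$, define
$$\|f\|_{(t)}=\max\Big\{\max_j\|f_j\|_\infty,\ \Big(\sum_j\|f_j\|_2^2\Big)^{1/2},\ \frac1t\sum_j\|f_j\|_\infty,\ \frac1{\sqrt t}\sum_j\|f_j\|_2\Big\},$$
where $\|f_j\|_2^2=\mathbb Ef_j^2$.

**Lemma 3.** *Let $w$ be a tree with values in an interval of length $W$, which asks for $X_j$ with probability $\pi_j$. Then*
$$\|\Delta_jw\|_\infty\le W\pi_j,\qquad\sum_{j:\,\pi_j>0}\frac{\|\Delta_jw\|_2^2}{\pi_j}\le\frac{W^2}4.$$
*In particular, if $w$ has depth at most $t$, then $\|(\Delta_jw)_j\|_{(t)}\le W$.*

**Lemma 4.** *Let $f$ be a family of mean-zero functions.*

*(i) Let $J$ be a set of attributes with $\max_{j\in J}\|f_j\|_\infty\le\lambda$ and $\sum_{j\in J}\|f_j\|_2^2\le\lambda^2$. Then some mean-zero function $w$ of $X_J$ has $\Delta_jw=f_j$ for $j\in J$, and $\|w\|_\infty\le e\lambda$.*

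*(ii) If $t$ is an integer with $\beta^t\le1/(2K)$, then some mean-zero tree $w$ of depth at most $2t$ has $\Delta_jw=f_j$ for all $j$, and $\|w\|_\infty\le14\|f\|_{(t)}$.*

*Proofs.* See Appendix E. ∎

*Lemma Insight* - Lemma 3 is a form of known inequalities [8, 9]. Lemma 4(ii) shows that, up to constants, they are the only obstructions. Its tree corrects all $K$ attributes exactly, although each applicant is asked about at most $2t$ of them.

### 6.2 Optimal Fidelity at a Given Depth

Let $\Lambda_t$ be the minimum of $\max\{|\mu-\mathbb Ed|,\ \|f\|_{(t)}\}$ over all $\mu$ and all mean-zero families $f$ for which (3) holds with $\Delta_jd+f_j$ in place of $\Delta_jg$. This is a convex program in $\mu$ and one variable per attribute value. It depends on $d$ only through its mean and main effects.

**Theorem 3.** *Let $d$ be a tree of depth $h$, and let $t\ge\max\{h,\ \ln(2K)/\ln(1/\beta)\}$ be an integer. Then*

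*(a) $\epsilon_{4t}\le\epsilon_\infty+28\sqrt{h/t}$;*

*(b) $\Lambda_t/10\le\epsilon_{4t}\le30\Lambda_t$.*

*Proof.* See Appendix F. ∎

We have not optimized these constants. The order in (a) is tight, as the next result shows when $h\to\infty$ with $T/h$ fixed.

**Proposition 2.** *Let the attributes be fair signs, let $\beta=\frac12$, and let $h=2k$ with $k$ odd. Some deterministic rule of depth $h$ has $\epsilon_\infty\le3\cdot2^{-h/4}$, while every tree with at most $2^T$ leaves and confidence at most $\frac12$ has distortion at least $\frac14\sqrt{h/(T+h)}$.*

*Proof.* See Appendix F. ∎

*Practical Implications* - This rule has $s=2^h$ leaves and can be made private at a distortion that vanishes as $s$ grows. Yet a private tree of distortion $\epsilon$ needs at least $s^{1/(16\epsilon^2)-1}$ leaves. At 90% fidelity, that is more than $s^5$.

## 7 Related Work

The model is due to Chen, Golubchik and Pal [1], who treat a single secret and do not restrict length. Bounding the confidence in each sensitive value appears earlier in Wang, Fung and Yu [13]. Attacks through model explanations are studied in [14] and surveyed in [15]. Zhong, Chen and Rudin [16] design explanations that limit disclosure of the model itself. Song and Oechtering [17] optimize a related worst-case leakage measure under a worst-case utility requirement. *We know of no bound in this literature on the length needed for optimal inference privacy.*

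The closest mathematical work concerns hard-core sets and dense models. Barak, Hardt and Kale [3] use multiplicative updates with Bregman projections, and Lemma 1 follows their method. Dense model theorems [4–6] imitate a distribution of density $\mu$ to accuracy $\gamma$ using few tests. Zhang [6] shows that the optimal order for black-box proofs is $\gamma^{-2}\log(1/\mu)$, and Lu, Tsai and Wu [7] give related lower bounds for hard-core sets. Hiding a rare group among slightly biased coins is a standard idea in such lower bounds. These results do not settle our question, because $\mu$ can be arbitrarily small and a report is free to change it. *Theorem 2 removes the dependence on $\mu$, shows that a logarithm remains, and identifies its constant.*

Lemma 3 uses the orthogonality argument of O'Donnell and Servedio [8]; see also Schramm and Steif [9]. The product in Lemma 4(i) modifies a construction of Salem and Zygmund [10]. Up to its constant, that part also follows by duality from the inequalities of Johnson and Schechtman [11]. Sorting into blocks is a standard device in sparse recovery [12]. *To our knowledge, the exact realization by a shallow tree in Lemma 4(ii) is new.* For fair signs and $\beta=\frac12$, privacy means that the degree-one Fourier coefficients vanish. Dachman-Soled et al. [18] study the related notion of approximate resilience, in $L^1$ distance and without a depth limit.

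## 8 Summary

Privacy does not require an ATR to list every record. For arbitrary populations, $T$ checklist items cost $(1+o(1))\sqrt{\beta(1-\beta)\ln T/T}$ in confidence in the worst case, and trees of depth $T$ cannot improve this. For independent attributes, the privacy threshold can be met exactly, at a worst-case fidelity cost of order $\sqrt{h/T}$. The sharp constant in the independent case remains open.

# APPENDIX

## A Proof of Lemma 1

If $\mu=\mathbb El$, then $g_0=g'=l$ on the support of $P$, and there is nothing to prove. Otherwise every $c_t$ is positive. Define $g_T$ by step 1 of the procedure as well, and put $\hat g_t=c_tue^{-\eta N_t}$. For a faithful $g$ of mean $\mu$, let
$$F_t(g)=\frac1\mu\,\mathbb E\big[g\,(\eta N_t+\ln(g/u))\big]=\frac1\mu\,\mathbb E\big[g\ln(g/\hat g_t)\big]+\ln c_t,$$
with $0\ln0=0$. Then
$$F_t(g)-F_t(g_t)=\mathrm{KL}(Q_1^g\,\|\,Q_1^{g_t})+\frac1\mu\,\mathbb E\big[(g-g_t)\ln(g_t/\hat g_t)\big].$$
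The last integrand is nonnegative. Indeed, where $g_t>\hat g_t$ we have $g_t=l\le g$, and where $g_t<\hat g_t$ we have $g_t=u\ge g$. Hence $g_t$ minimizes $F_t$, and
$$F_{t+1}(g_{t+1})-F_t(g_t)\ \ge\ \mathrm{KL}(Q_1^{g_{t+1}}\|\,Q_1^{g_t})+\eta\,Q_1^{g_{t+1}}(I_t=1).$$
By Jensen's inequality, the right side is at least $-\ln(1-q_t+q_te^{-\eta})=\eta(q_t-\varphi_\eta(q_t))$.

Put $q'_t=Q_1^{g'}(I_t=1)$. Jensen's inequality also gives $F_0(g_0)\ge\ln(\mu/\mathbb Eu)\ge-R$. Since $g'\le u$, we have $F_T(g_T)\le F_T(g')\le\eta\sum_{t<T}q'_t$. Summing the increments, we find that for some $t<T$,
$$q_t-q'_t\le\frac R{\eta T}+\varphi_\eta(q_t).$$

Let $(a_t,j,v)$ be the triple chosen at that step. Both reports satisfy $P=\mu Q_1+(1-\mu)Q_0$. So for either value of $a_t$,
$$\operatorname{Conf}(g_t)-\operatorname{Conf}(g')\le Q^{g_t}_{a_t}(X_j=v)-Q^{g'}_{a_t}(X_j=v)=\kappa_t(q_t-q'_t).$$
This proves (2). The last assertion follows from $\kappa_t\le1$ and $\varphi_\eta\le\eta/8$. ∎

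## B Proof of Theorem 1

Let $g^*$ be optimal. Exchanging the outcomes if necessary, assume $\mu^*=\mathbb Eg^*\le\frac12$. If $\mu^*\le\epsilon/\sqrt T$, Lemma 2 applies, and it suffices because $\ln64>4$.

Otherwise $\mu_0\le\mu^*$, so the algorithm tries a rate $\mu$ with $\mu\le\mu^*\le(1+\zeta)\mu$. Let $g'$ be a convex combination of $l$ and $g^*$ with mean $\mu$. It is faithful, and $g'\le g^*$. For every event $A$,
$$Q_1^{g'}(A)\le\frac{\mu^*}\mu\,Q_1^{g^*}(A),\qquad Q_0^{g'}(A)\le Q_0^{g^*}(A)+\frac{\mu^*-\mu}{1-\mu}.$$
Thus $\operatorname{Conf}(g')\le\beta^*+\zeta$.

Since $\mathbb Eu\le\mathbb El+2\epsilon\le3\sqrt T\mu$, Lemma 1 applies with $R=\frac12\ln(9T)$. It gives a candidate of confidence at most $\beta^*+\zeta+\frac12\sqrt{\ln(9T)/T}$. Finally, $\ln(64T)\le T\ln64$ implies
$$\frac{\sqrt{\ln(64T)}-\sqrt{\ln(9T)}}{2\sqrt T}\ge\frac{\ln(64/9)}{4T\sqrt{\ln64}}>\frac1{5T}=\zeta.\qquad∎$$

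## C Proof of Theorem 2

Write $\gamma=\sqrt{\beta(1-\beta)\ln T/T}$.

### C.1 Upper Bound

Let $g^*$ be optimal, and assume as before that its mean $\mu$ is at most $\frac12$. All error terms below depend only on $\beta$ and $T$.

**Case 1:** $\mu\le\epsilon/\sqrt T$. Lemma 2 gives an excess confidence of at most $1/\sqrt T=o(\gamma)$.

**Case 2:** $\mu\ge1/\ln T$. Lemma 1, with $g'=g^*$ and $R=\ln\ln T$, gives an excess of $o(\gamma)$.

**Case 3:** $\epsilon/\sqrt T<\mu<1/\ln T$. Apply Lemma 1 with $g'=g^*$ and
$$R=\ln(3\sqrt T),\qquad\eta=\sqrt{\frac{2R}{\beta(1-\beta)T}}.$$
The bracket in (2) is $O(\gamma)$. If $a_t=0$, then $\kappa_t=O(1/\ln T)$ and the excess is $o(\gamma)$. If $a_t=1$, then $q_t=\operatorname{Conf}(g_t)$ lies between $\beta$ and $\beta+O(\gamma)$. The excess is then at most
$$\frac R{\eta T}+(1+o(1))\frac\eta2\beta(1-\beta)=(1+o(1))\gamma.$$

### C.2 Lower Bound

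**Lemma 5.** *Fix $D$ and $p\in(0,1)$. Let $Z$ be uniform on the vectors in $\{0,1\}^M$ with $k_M$ ones, where $k_M/M\to p$. As $M\to\infty$, the mean of a $[0,1]$-valued tree of depth at most $D$ on $Z$ differs by $o(1)$ from its mean on independent Bernoulli$(p)$ bits, uniformly over trees.*

*Proof.* A leaf reached by $i$ ones and $i'$ zeros has probability $(k_M)_i(M-k_M)_{i'}/(M)_{i+i'}$, in falling factorials. This tends to $p^i(1-p)^{i'}$, and there are at most $2^D$ leaves. ∎

**The population.** Fix $\tau\in(0,\frac13)$ and let $T$ be large. Choose $b,b'>0$ such that $\beta+b$ and $\beta-b'$ are rational, with
$$b\sim(1-3\tau)\gamma,\qquad b'\sim\tau b.$$
Put $\rho=T^{-1/2}\ln T$, so that $b=o(\rho)$. There are four types of people, with probabilities proportional to the weights below. The weights are positive for large $T$.

| Type | Weight | Fraction of ones | $d$ | $g^*$ |
|---|---|---|---|---|
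| A | $w_A=\dfrac{\epsilon b}{(1-2\epsilon)(1-\beta)}$ | $1$ | $1$ | $1-\epsilon$ |
| B | $w_B=\dfrac1\beta\Big(\dfrac{(1-\epsilon)b}{1-2\epsilon}-\rho b'\Big)$ | $0$ | $0$ | $\epsilon$ |
| C | $\rho$ | $\beta-b'$ | $0$ | $\epsilon$ |
| O | $1$ | $\beta+b$ | $0$ | $0$ |

Given the type, $Z$ is uniform on the vectors in $\{0,1\}^M$ with the stated fraction of ones. Here $M$ is a large multiple of the denominators, chosen after $T$.

Let $r=\lceil1/\beta\rceil$, and let $U_0,\dots,U_M$ be uniform labels in $\{1,\dots,r\}$, independent of each other and of everything else. The attributes are the following.

- $X_0=U_0$ for type A, and $X_0=-U_0$ for the other types.
- For $1\le j\le M$, $X_j=0$ if $Z_j=1$, and $X_j=U_j$ otherwise.

The rule is $d=\mathbf 1\{X_0>0\}$, which has depth one.

**The unrestricted optimum.** Let $S=\frac1M\sum_jZ_j-\beta$. The record determines $S$, and $S$ determines the type. So the table defines a faithful report $g^*$, which we take equal to $d$ outside the support. The weights satisfy
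$$(1-\beta)w_A-\beta w_B-\rho b'+b=0,\qquad(1-\epsilon)(1-\beta)w_A-\epsilon\beta w_B=\epsilon\rho b'.\tag{4}$$
These identities say that $\mathbb ES=\mathbb E[g^*S]=0$. By symmetry, each event $X_j=0$ with $j\ge1$ has probability $\beta$ under the prior and under both posteriors. Every other attribute value has probability at most $1/r\le\beta$ under all three. Hence $\beta^*=\beta_{\min}=\beta$.

**Short reports confuse C with O.** Let $g$ be a faithful convex combination of trees as in the theorem. This class includes all faithful checklist reports with at most $T$ items. Let $y_C$ and $y_O$ be the means of $g$ on types C and O, and put $L=T^{(1-\tau)/2}$. We claim that, uniformly in $g$,
$$y_C\le L\,y_O+o(1).\tag{5}$$

By linearity, it suffices to consider one $[0,1]$-valued tree and to fix the labels $U_j$. On types C and O, the tree then becomes the same binary tree in $Z$, with no greater depth or number of leaves. Cut it at depth $T'=\lceil(1+\tau)T\rceil$, and label the cut nodes $0$. This does not increase $y_O$. It decreases $y_C$ by at most the probability, under C, of reaching a cut node.

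By Lemma 5, for large $M$ we may compute this probability and the two means using independent bits, with errors at most $1/T$. Such errors are negligible in (5), since $L/T\to0$. After padding every path to length $T'$, the answers form a string of $T'$ independent bits. Their mean is $\beta-b'$ under C and $\beta+b$ under O.

A tree of depth at most $T+1$ has no cut nodes. In the other case, the cut nodes correspond to at most $2^{H(\beta)T}$ strings. By the law of large numbers, outside an event of probability $o(1)$ under C, the observed string has probability at most $2^{-(H(\beta)-o(1))T'}$. So a cut node is reached with probability $o(1)$.

Under C, the log-likelihood ratio of C against O for the string has variance $O(\ln T)$. Its mean is
$$(1+o(1))\frac{T'(b+b')^2}{2\beta(1-\beta)}=\big((1+\tau)^3(1-3\tau)^2+o(1)\big)\frac{\ln T}2\le(1-3\tau+o(1))\frac{\ln T}2.$$
By Chebyshev's inequality, the likelihood ratio exceeds $L$ with probability $O(1/\ln T)$ under C. The remaining strings contribute at most $Ly_O$ to $y_C$. This proves (5).

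**Conclusion.** Put $\theta=(1-\tau)b$, and let $W$ be the total weight. Faithfulness gives $g\ge1-\epsilon$ on A and $g\le\epsilon$ on B. Using (4), (5) and $w_A,w_B=O(b)$, we obtain
$$\begin{aligned}
W\,\mathbb E[g(S-\theta)]&\ge(1-\epsilon)w_A(1-\beta-\theta)-\epsilon w_B(\beta+\theta)-\rho(b'+\theta)y_C+\tau b\,y_O\\
&\ge\epsilon\rho b'-O(b^2)-2\rho b\,y_C+\tau b\,y_O\\
&\ge\rho b\,(\epsilon\tau-o(1))+b\,y_O\,(\tau-2\rho L).
\end{aligned}$$
Since $\rho L=T^{-\tau/2}\ln T\to0$, this is positive for large $T$. So $S$ has mean greater than $\theta$ under $Q_1^g$, and some $j\ge1$ has $Q^g_1(X_j=0)>\beta+\theta$. As $\theta\sim(1-\tau)(1-3\tau)\gamma$ and $\tau$ is arbitrarily small, the theorem follows. ∎

## D Proof of Proposition 1

Let $Y$ be uniform on $\{1,2,3,4\}$, and let $d=\mathbf 1\{Y\le2\}$. Let $V$ be a sign with $\mathbb E[V\mid Y]=\epsilon(2d-1)$. For odd $M$, given $(Y,V)$, let $Z$ be uniform on the vectors in $\{0,1\}^M$ with $(M+V)/2$ ones. The attributes are $Y,Z_1,\dots,Z_M$, and they determine $V=\sum_j(2Z_j-1)$.

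Set $g^*=(d+\epsilon\mathbf 1\{V=-1\})/(1+\epsilon)$ on the support, and $g^*=d$ elsewhere. This report is faithful, and $\mathbb EV=\mathbb E[g^*V]=0$. By symmetry, its confidence is $\frac12=\beta_{\min}$.

Now let $g$ have depth at most $T$ and confidence at most $\frac12$. By (1), $\mathbb E[g(2Z_j-1)]=0$ for all $j$, so $\mathbb E[gV]=0$. Let $y_i$ be the mean of $g$ given $d=i$ when $Z$ is replaced by independent fair bits. By Lemma 5, as $M\to\infty$,
$$0=\mathbb E[gV]=\frac\epsilon2(y_1-y_0)+o(1)\ge\frac\epsilon2\big(1-2\|g-d\|_\infty\big)+o(1),$$
uniformly in $g$. A large enough $M$ gives the claim. ∎

## E Proofs of Lemmas 3 and 4

**Lemma 3.** Shift $w$ into $[0,W]$, and write $f_j=\Delta_jw$. Let $B_j$ indicate that the tree asks for $X_j$. Neither $B_j$ nor $w(1-B_j)$ depends on $X_j$. Hence
$$f_j(v)=\mathbb E[wB_j\mid X_j=v]-\mathbb E[wB_j].$$
Both terms lie in $[0,W\pi_j]$, which gives the first bound.

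The functions $\psi_j=B_jf_j(X_j)$ satisfy
$$\mathbb E\psi_j=0,\qquad\mathbb E\psi_j^2=\pi_j\|f_j\|_2^2,\qquad\mathbb E[w\psi_j]=\|f_j\|_2^2.$$
They are also orthogonal. To see this, split $B_iB_j$ according to which attribute is asked later. The event that $X_j$ is asked after $X_i$ does not depend on $X_j$, and $f_j$ has mean zero. Bessel's inequality for $w-W/2$ now gives the second bound.

The last assertion follows from $\pi_j\le1$, $\sum_j\pi_j\le t$ and the Cauchy–Schwarz inequality. ∎

**Lemma 4(i).** We may assume $\lambda>0$. For $j\in J$, put $\phi_j=f_j/\lambda$ and $s_j=\mathbb E\phi_j^2$, and define the complex function
$$z_j=1+s_j-\phi_j^2+\mathrm i\,\phi_j.$$
Then $\mathbb Ez_j=1$. Since $|\phi_j|\le1$,
$$|z_j|^2=(1+s_j)^2-\phi_j^2(1+2s_j-\phi_j^2)\le(1+s_j)^2.$$
Let $w=\lambda\operatorname{Im}\prod_{j\in J}z_j$. By independence, $\mathbb Ew=0$ and $\mathbb E[w\mid X_j]=\lambda\operatorname{Im}z_j=f_j$. Moreover, $|w|\le\lambda\exp(\sum_js_j)\le e\lambda$. ∎

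**Lemma 4(ii).** Let $\Lambda=\|f\|_{(t)}$, which we may assume positive. Sort the attributes in decreasing order of
$$m_j=\max\{\|f_j\|_\infty,\ \sqrt t\,\|f_j\|_2\}.$$
Split them into consecutive blocks $J_0,J_1,\dots$ of size $t$, the last possibly smaller. For $i\ge1$, let $\lambda_i=\max_{j\in J_i}m_j$. This is at most the average of $m_j$ over $J_{i-1}$, so
$$\sum_{i\ge1}\lambda_i\le\frac1t\sum_jm_j\le2\Lambda.$$
Discard the blocks with $\lambda_i=0$. Part (i) gives mean-zero functions $w_i$ of $X_{J_i}$ with the required main effects on $J_i$. They satisfy $\|w_0\|_\infty\le e\Lambda$, and $\|w_i\|_\infty\le e\lambda_i$ for $i\ge1$. If only $J_0$ remains, take $w=w_0$.

Otherwise $|J_0|=t$, and every value of $X_{J_0}$ has probability at most $\beta^t\le1/(2K)$. Group these values greedily into disjoint events $A_i$, for $i\ge1$, with
$$\frac{\lambda_i}{4\Lambda}\le P(A_i)\le\frac{\lambda_i}{4\Lambda}+\frac1{2K}.$$
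The values do not run out, because the upper bounds sum to at most $1$. Define
$$w=w_0+\sum_{i\ge1}\frac{\mathbf 1_{A_i}}{P(A_i)}\,w_i.$$
A tree computes $w$ by asking for $J_0$ and then for at most one other block. By independence, the $i$-th summand has mean zero, main effects $f_j$ on $J_i$, and no other main effects. Finally, $\|w\|_\infty\le e\Lambda+4e\Lambda\le14\Lambda$. ∎

## F Proofs of Theorem 3 and Proposition 2

**Returning to $[0,1]$.** Suppose that a real function $F$ satisfies (1), and that $\|F-g'\|_\infty\le\omega$ for some report $g'$. Put
$$g=\frac{F+\omega}{1+2\omega}.\tag{6}$$
Then $g$ takes values in $[0,1]$ and has the same depth as $F$. It satisfies (1), because it is a convex combination of $F$ and the constant $\frac12$. Also $\|g-g'\|_\infty\le2\omega$.

**Theorem 3(a).** Let $g^*$ attain $\epsilon_\infty$. Let $\pi_j$ be the probability that the tree of $d$ asks for $X_j$, and let $J$ consist of the $\min\{t,K\}$ attributes with the largest $\pi_j$. Since $\sum_j\pi_j\le h$, we have $\pi_j\le h/t$ outside $J$.

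Consider the tree that asks for all of $J$ and then follows the tree of $d$, skipping known answers. Let $g'$ be the conditional mean of $g^*$ on its leaves. Since $d$ is constant on each leaf, $\|g'-d\|_\infty\le\epsilon_\infty$. Since the leaf determines $X_J$, the report $g'$ has the same mean as $g^*$ and the same main effects on $J$.

Put $f_j=0$ for $j\in J$, and $f_j=-\Delta_jg'$ otherwise. The new tree still asks for each $j\notin J$ with probability $\pi_j$. So Lemma 3, with $W=1$, bounds the four terms of $\|f\|_{(t)}$ by
$$\frac ht,\qquad\frac12\sqrt{\frac ht},\qquad\frac ht,\qquad\frac12\sqrt{\frac ht}.$$
Hence $\|f\|_{(t)}\le\sqrt{h/t}$.

Take $w$ from Lemma 4(ii), and let $F=g'+w$. Condition (3) holds for $j\in J$ because it holds for $g^*$. It holds for $j\notin J$ because $\Delta_jF=0$ and $\beta\ge\beta_{\min}$. Now (6), with $\omega=14\sqrt{h/t}$, gives the required report. Its depth is at most $t+h+2t\le4t$. ∎

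**Theorem 3(b).** Let $(\mu,f)$ attain $\Lambda_t$, and take $w$ from Lemma 4(ii). The function $F=d+(\mu-\mathbb Ed)+w$ satisfies (3), has depth at most $h+2t$, and lies within $15\Lambda_t$ of $d$. Applying (6) gives $\epsilon_{4t}\le30\Lambda_t$.

Conversely, let $g$ attain $\epsilon_{4t}$. The pair $\mu=\mathbb Eg$, $f_j=\Delta_j(g-d)$ is feasible for $\Lambda_t$, and $|\mu-\mathbb Ed|\le\epsilon_{4t}$. The function $g-d$ is a tree of depth at most $5t$, with values in an interval of length $2\epsilon_{4t}$. By Lemma 3,
$$\|f\|_{(t)}\le5\|f\|_{(5t)}\le10\,\epsilon_{4t}.\qquad∎$$

**Proposition 2.** The rule reads $k$ address signs, which select one of $2^k$ disjoint blocks of $k$ further signs. It approves if the selected block has a positive sum. The address signs have zero main effects. Each of the other $k2^k$ signs has $\Delta_jd=2^{-k}c\,x_j$, where
$$c=2^{-k}\binom{k-1}{(k-1)/2},\qquad\frac1{\sqrt{8k}}\le c\le\frac1{2\sqrt k},$$
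by the standard bounds on central binomial coefficients. Therefore
$$\Big(\sum_j\|\Delta_jd\|_2^2\Big)^{1/2}\le\tfrac12\,2^{-k/2},\qquad\sum_j\|\Delta_jd\|_2=kc\ge\frac{\sqrt h}4.$$
Apply Lemma 4(i) to $f_j=-\Delta_jd$ with $\lambda=\frac122^{-k/2}$, and then apply (6) to $d+w$. This gives $\epsilon_\infty\le e\,2^{-k/2}\le3\cdot2^{-h/4}$.

Now let $g$ be a tree with at most $2^T$ leaves, confidence at most $\frac12$, and distortion $\epsilon$. By (3), all its main effects vanish. On fair signs, the expected number of questions equals the entropy of the leaf reached, which is at most $T$ bits. So $g-d$ is computed by a tree with $\sum_j\pi_j\le T+h$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\frac{\sqrt h}4\le\sum_j\|\Delta_j(g-d)\|_2\le\epsilon\sqrt{T+h}.\qquad∎$$
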